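\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\begin{center}
{\Large The optimal decay rate under Lipschitz feedback controls\\[1mm]
for locally monotone SPDEs with linear noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how fast a feedback with a prescribed Lipschitz constant can drive a stochastic parabolic equation to rest. The equations have a self-adjoint linear part with eigenvalues $\mu_1\le\mu_2\le\cdots\to\infty$, a locally monotone nonlinearity of higher order at the origin, and scalar noise $\sigma u\,dW$. The feedbacks act on the whole state, are Lipschitz in time, and have Lipschitz constant $L$ in the state. The best almost sure rate of local exponential decay is the positive part of
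$$
L+\frac{\sigma^2}{2}+\frac{\mu_1+\cdots+\mu_n}{n},
$$
where $n$ is the first index with $\mu_{n+1}-\mu_n\ge2L$. It is infinite if there is no such index. An explicit feedback attains the optimum. For linear equations with nondegenerate random initial data we also obtain the long-horizon behaviour of two optimal costs. The examples include reaction-diffusion equations, a nonlocal equation and the two-dimensional Navier--Stokes equations.
\end{abstract}

\section{Introduction}

Let $\A$ be a self-adjoint operator, bounded below and with compact resolvent, in an infinite-dimensional real Hilbert space $H$ with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues, repeated according to multiplicity, and let $(e_k)$ be a corresponding orthonormal basis. The form domain $V$ of $\A$ is given the norm
$$
\|v\|_V^2=\sum_k(1+\mu_k-\mu_1)(v,e_k)^2 .
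$$
This yields a Gelfand triple $V\subset H\subset V'$ with duality $\langle\cdot,\cdot\rangle$. Given a real Wiener process $W$ on a filtered probability space satisfying the usual conditions, and $\sigma\in\mathbb R$, we study
\begin{equation}\label{spde}
du=\bigl(-\A u+F(u)+\Phi(t,u)\bigr)dt+\sigma u\,dW,\qquad u(0)=x .
\end{equation}
The drift is locally monotone, and $\Phi$ is a feedback control with Lipschitz constant $L>0$ in the state.

Coayla-Teran, Dias de Magalh\~aes and Ferreira \cite{CMF}, following Lisei \cite{Li}, proved that optimal controls exist for locally monotone SPDEs in a class of uniformly Lipschitz feedbacks. Further existence theorems are in \cite{CP,Zo}. In this class the controller sees the whole state and can push in every direction, so the Lipschitz bound is its essential limitation. We ask what this limitation costs: \emph{how fast can such a feedback bring the system to rest, and which feedback is the fastest?}

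The obvious candidate is the maximal damping $\Phi(t,u)=-Lu$, whose rate is $L+\mu_1+\sigma^2/2$ when this number is positive. It is not optimal in general. Put
\begin{equation}\label{gammaL}
n=\min\{k\ge1:\mu_{k+1}-\mu_k\ge2L\},\qquad
\gamma_L=L+\frac{\mu_1+\cdots+\mu_n}{n},
\end{equation}
with $n=\gamma_L=\infty$ if the set is empty. Theorem \ref{main} says that, under conditions {\bf A1}--{\bf A3} below, the optimal rate of local exponential decay is exactly $(\gamma_L+\sigma^2/2)^+$, and that it is attained. For the heat equation on $(0,\pi)$ this rate grows like $L^2/3$. For the nonlocal equation of \cite{CMF} on an interval it tends to infinity as the diffusivity tends to zero.

Several lines of earlier work bear on the question. Results on rapid stabilization, such as \cite{Xi,XXZ} and, with noise, \cite{AHR,HLP}, reach any prescribed rate with localized or finitely many actuators, but do not fix the gain in advance. In finite dimensions, strong rotations or strong noise replace the eigenvalues by their mean \cite{ACW,CDI}. Exchanging directions in order to average Lyapunov exponents, in the absence of a dominated splitting, is the mechanism of Bochi and Viana \cite{BV}. The closest results come from the theory of inertial manifolds, where $\mu_{n+1}-\mu_n>2L$ is the sharp gap condition of Miklav\v ci\v c \cite{Mi} and Romanov \cite{Ro}. For $F=0$ and $\sigma=0$, the invariant cone of that theory bounds the rate by $L+\mu_n$. When $\sup_k(\mu_{k+1}-\mu_k)<2L$, Eden, Kalantarov and Zelik \cite[Section 2]{EKZ} construct a periodic linear perturbation with superexponential decay, so that case is essentially theirs. To our knowledge, the exact rate in the presence of a gap has not been determined before, even for the deterministic heat equation.

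The main step is Lemma \ref{volume}, which shows that no feedback contracts $n$-dimensional volume at a rate greater than $n\gamma_L$. The usual trace formula does not give this constant, because a feedback can tilt a volume element towards strongly damped modes. We therefore measure volume with the indefinite quadratic form that defines the cone. Indefinite forms have been used to estimate Lyapunov exponents by Wojtkowski \cite{Wo}, and volume counting underlies the data-rate theorem \cite{NE}. The matching feedback uses the exchange of two modes from \cite{EKZ}, arranged in cycles and separated by long periods of maximal damping.

Our noise is more special than that of \cite{CMF}, and we need the linearization at the origin to be self-adjoint. The optimal feedback depends on time, as their class allows. We do not determine the best rate among time-independent feedbacks.

The rest of this section contains the hypotheses and the well-posedness statement. Section 2 poses and solves the control problem. Section 3 treats linear, reaction-diffusion, nonlocal, semilinear and Navier--Stokes equations.

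We write $\mathcal W_T=L^2(0,T;V)\cap H^1(0,T;V')$. This is a Hilbert space, continuously embedded in $C([0,T];H)$, and $(\|w\|^2)'=2\langle w',w\rangle$ for $w\in\mathcal W_T$. We set
$$
M(t)=e^{\sigma W(t)-\sigma^2t/2},\qquad \Omega_0=\{W(t)/t\to0\text{ as }t\to\infty\},
$$
so that $\mathbb P(\Omega_0)=1$. When $n<\infty$, $P$ is the orthogonal projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$ and $Q=I-P$. Lebesgue measure on $H_n$ is denoted by $\operatorname{vol}$, and $c_n$ is the volume of the unit ball. Constants $C$ may change from line to line.

The map $F:V\to V'$ satisfies $F(0)=0$. There are constants $K_0,\vartheta,\theta>0$ and $\beta\ge0$ such that the following hold for $v,v_1,v_2\in V$, with $w=v_1-v_2$ and $\psi(r)=r^\vartheta(1+r)^\beta$.
\begin{enumerate}
\item[{\bf A1})] (Higher order at the origin) If $r>0$ and $\|v_1\|,\|v_2\|\le r$, then
$$
\|F(v_1)-F(v_2)\|_{V'}\le K_0\psi(r)\Bigl(\|w\|_V+\frac{\|v_1\|_V+\|v_2\|_V}{r}\,\|w\|\Bigr).
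$$
\item[{\bf A2})] (Local monotonicity)
$$
\langle F(v_1)-F(v_2),w\rangle\le\|w\|_V^2+K_0(1+\|v_2\|_V^2)(1+\|v_2\|^\beta)\|w\|^2 .
$$
\item[{\bf A3})] (Coercivity) $\quad\langle F(v),v\rangle\le(1-\theta)\|v\|_V^2+K_0\|v\|^2$.
\end{enumerate}
These conditions are assumed throughout. By {\bf A1}, $F$ is continuous and
\begin{equation}\label{growth}
\|F(v)\|_{V'}\le2K_0\psi(\|v\|)\|v\|_V .
\end{equation}
Let $\U_\infty$ be the set of Borel maps $\Phi:[0,\infty)\times H\to H$ that are $L$-Lipschitz in the second variable and for which $\Phi(\cdot,0)$ is locally bounded.

\begin{definition}
A solution of \eqref{spde} is a continuous adapted $H$-valued process that belongs to $L^2(\Omega\times(0,T);V)$ for every $T$ and satisfies the integrated equation in $V'$ almost surely.
\end{definition}

\begin{theorem}\label{wp}
Let $\Phi\in\U_\infty$. For every continuous path of $W$ and every $x\in H$, the equation
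\begin{equation}\label{path}
v'+\A v=M^{-1}F(Mv)+M^{-1}\Phi(t,Mv),\qquad v(0)=x,
\end{equation}
has a unique solution $v(\cdot,x)$ lying in $\mathcal W_T$ for all $T$. The process $u_\Phi(t,x)=M(t)v(t,x)$ is the unique solution of \eqref{spde}.
\end{theorem}
\begin{proof}
By {\bf A1}--{\bf A3} and \eqref{growth}, equation \eqref{spde} satisfies the hemicontinuity, local monotonicity, coercivity and growth hypotheses of \cite[Theorem 1.1]{LR}, with coercivity exponent $2$. That theorem gives existence and uniqueness. It also applies, with zero noise, to \eqref{path} for a fixed path, since $M$ and $M^{-1}$ are bounded on $[0,T]$. By It\^o's product rule, $u/M$ solves \eqref{path} when $u$ solves \eqref{spde}.
\end{proof}

\section{The control problem and the main result}

Fix $\eta,\lambda,\alpha>0$ and let $L=\sqrt\alpha$. The admissible set $\U\subset\U_\infty$ is that of \cite{CMF}, taken on the half-line. It consists of the maps $\Phi:[0,\infty)\times H\to H$ with
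\begin{equation}\label{adm}
\|\Phi(0,0)\|^2\le\eta,\qquad
\|\Phi(t,x)-\Phi(s,y)\|^2\le\lambda|t-s|^2+\alpha\|x-y\|^2 .
\end{equation}

\begin{remark}\rm
If $\Phi(\cdot,0)=0$, testing \eqref{path} with $v$ and using {\bf A3} gives $\frac12(\|v\|^2)'+\theta\|v\|_V^2\le C\|v\|^2$. Hence, with $C$ independent of $j$, of $x$ and of the path,
\begin{equation}\label{energy}
\sup_{j\le t\le j+1}\|v(t)\|^2+\int_j^{j+1}\|v\|_V^2\,dt\le C\|v(j)\|^2 .
\end{equation}
\end{remark}

For a given path, the \emph{decay rate} $\Gamma(\Phi)$ is the supremum of the numbers $\gamma>0$ for which there are $C_0,\rho_0>0$, possibly depending on the path, with
\begin{equation}\label{decay}
\|u_\Phi(t,x)\|\le C_0e^{-\gamma t}\|x\|\qquad\text{for all }t\ge0,\ \|x\|\le\rho_0 .
\end{equation}
We put $\Gamma(\Phi)=0$ if there is no such $\gamma$. Problem $(\mathcal P)$ is to maximize $\Gamma$ over $\U$. A control is \emph{optimal} if it does so for almost every path.

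We begin with the volume estimate. The term containing $\delta$ will account for the nonlinearity.

\begin{lemma}\label{volume}
Suppose $n<\infty$, and put $\Lambda=1+\mu_{n+1}-\mu_1$ and $\delta_0=[18\Lambda(2+4L)]^{-1}$. Let $\mathcal O\subset H_n$ be open, let $(v_x)_{x\in\mathcal O}$ be a family in $\mathcal W_T$, and let $\delta,m\ge0$ be bounded measurable functions on $[0,T]$. For $x,y\in\mathcal O$ write
$$
w=v_x-v_y,\qquad N=N_{x,y}=m\,(\|v_x\|_V+\|v_y\|_V).
$$
Assume, for all $x,y\in\mathcal O$, that $w(0)=x-y$, that for a.e.\ $t$
\begin{equation}\label{incl}
|\langle w'+\A w,\varphi\rangle|\le L\|w\|\|\varphi\|+\delta\bigl(\|w\|_V+N\|w\|\bigr)\|\varphi\|_V
\quad\text{for all }\varphi\in V,
\end{equation}
and that
\begin{equation}\label{small}
\delta(t)\le\delta_0,\qquad\int_t^T\delta\,(1+N^2)\,ds\le\frac{\delta_0}{1+t}\qquad(0\le t\le T).
\end{equation}
Then, for every closed ball $\mathcal B\subset H$ of radius $R$,
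\begin{equation}\label{ball}
\operatorname{vol}\{x\in\mathcal O:v_x(T)\in\mathcal B\}\le c_n\bigl(Re^{\gamma_LT+1}\bigr)^n .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a cone inequality.} Let $w\in\mathcal W_T$ and $N$ be any pair satisfying \eqref{incl} and \eqref{small}. Define
$$
\varepsilon=3\Lambda\delta(1+N^2),\qquad h_0(t)=\frac1{2+4Lt},\qquad h(t)=h_0(t)+6\int_t^T\varepsilon\,ds .
$$
By \eqref{small}, $0<h\le2h_0\le1$ and $\int_0^T\varepsilon\,ds\le1$. Moreover,
\begin{equation}\label{h}
-h'=4Lh_0^2+6\varepsilon\ge Lh^2+6\varepsilon .
\end{equation}
Put
$$
q=\|Pw\|^2-(1+h)\|Qw\|^2,\qquad\varphi=Pw-(1+h)Qw .
$$
Then $\frac12q'=\langle w',\varphi\rangle-\frac12h'\|Qw\|^2$. The first term on the right of \eqref{incl} satisfies
$$
L\|w\|\|\varphi\|\le\tfrac L2\bigl(\|w\|^2+\|\varphi\|^2\bigr)
=L\|Pw\|^2+L\bigl(1+h+\tfrac12h^2\bigr)\|Qw\|^2 .
$$
For the second, let $D=\langle(\A-\mu_{n+1})Qw,Qw\rangle\ge0$. We have $\|w\|_V^2\le D+\Lambda\|w\|^2$, $\|\varphi\|_V\le2\|w\|_V$ and $3\delta\le1$. So this term is at most
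$$
\delta\bigl(3\|w\|_V^2+N^2\|w\|^2\bigr)\le D+\varepsilon\|w\|^2 .
$$
Also $-\langle\A w,\varphi\rangle=-(\A Pw,Pw)+(1+h)(D+\mu_{n+1}\|Qw\|^2)$. Combining these relations,
\begin{align*}
\tfrac12q'\ge{}&-\bigl((\A+L+\varepsilon)Pw,Pw\bigr)\\
&+\Bigl[(1+h)(\mu_{n+1}-L)-\tfrac12Lh^2-\varepsilon-\tfrac12h'\Bigr]\|Qw\|^2 .
\end{align*}
By \eqref{h}, $h\le1$ and $\mu_{n+1}-L\ge\mu_n+L$, the bracket is at least $(1+h)(\mu_n+L+\varepsilon)$. Therefore
\begin{equation}\label{cone}
\tfrac12q'\ge-(\mu_n+L+\varepsilon)\,q+\bigl((\mu_n-\A)Pw,Pw\bigr).
\end{equation}
The last term is nonnegative. So if $w(0)\in H_n\setminus\{0\}$, then $q$ stays positive and $Pw$ never vanishes. In particular, the map $\Theta(x)=Pv_x(T)$ is injective on $\mathcal O$.

\emph{Step 2: differentiation in $x$.} Taking $\varphi=w$ in \eqref{incl} gives
$$
(\|w\|^2)'+\|w\|_V^2\le(C+\delta N^2)\|w\|^2 .
$$
Moreover $\|w'\|_{V'}\le C\|w\|_V+\delta N\|w\|$. By Gronwall's lemma and \eqref{small}, $x\mapsto v_x$ is Lipschitz from $\mathcal O$ into $\mathcal W_T$. A Lipschitz map from an open subset of $\mathbb R^n$ into a Hilbert space is Fr\'echet differentiable almost everywhere (Rademacher's theorem, see \cite[Chapter 6]{BL}).

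Fix a point $x$ of differentiability, with derivative $Z:H_n\to\mathcal W_T$. For $\xi\in H_n$, we have $k(v_{x+\xi/k}-v_x)\to Z\xi$ in $\mathcal W_T$ and $N_{x+\xi/k,x}\to N_{x,x}$ in $L^2(0,T)$. Along a subsequence, these functions and the time derivatives of the difference quotients converge for a.e.\ $t$. Thus $w=Z\xi$ satisfies \eqref{incl} with $N=N_{x,x}$, and $w(0)=\xi$. Step 1 applies to it, with $h$ and $\varepsilon$ independent of $\xi$.

\emph{Step 3: the Jacobian.} For $w=Z\xi$, define operators $X(t)$ and $G(t)=G(t)^*$ on $H_n$ by
$$
X(t)\xi=Pw(t),\qquad(G(t)\xi,\xi)=q(t).
$$
Then $G$ is absolutely continuous, $G(0)=I$ and $0<G\le X^*X$. Hence $X$ is invertible and $XG^{-1}X^*\ge I$. Let $B\ge0$ be the restriction of $\mu_n-\A$ to $H_n$. Using \eqref{cone} for a countable dense set of $\xi$, we get
$$
\tfrac12G'\ge-(\mu_n+L+\varepsilon)G+X^*BX\qquad\text{for a.e. }t .
$$
It follows that
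\begin{align*}
\tfrac12(\log\det G)'=\tfrac12\tr(G^{-1}G')
&\ge-n(\mu_n+L+\varepsilon)+\tr(BXG^{-1}X^*)\\
&\ge-n(\mu_n+L+\varepsilon)+\tr B=-n(\gamma_L+\varepsilon).
\end{align*}
Since $\Theta'(x)=X(T)$, we obtain
$$
|\det\Theta'(x)|\ge(\det G(T))^{1/2}\ge e^{-n(\gamma_LT+1)} .
$$
The map $\Theta$ is Lipschitz and injective, and it sends the set in \eqref{ball} into the ball $P\mathcal B$. The area formula now gives \eqref{ball}.
\end{proof}

The next theorem bounds the decay for typical small initial data, and hence also in the worst case.

\begin{theorem}\label{upper}
Suppose $n<\infty$. Fix a path in $\Omega_0$, and let $\Phi\in\U_\infty$ satisfy $\Gamma(\Phi)>0$. There is $\rho>0$ such that, for every $z\in QH$ with $\|z\|<\rho$ and almost every $x\in H_n$ with $\|x\|<\rho$,
$$
\limsup_{t\to\infty}\frac1t\log\|u_\Phi(t,x+z)\|\ge-\gamma_L-\frac{\sigma^2}2 .
$$
In particular, $\Gamma(\Phi)\le\gamma_L+\sigma^2/2$.
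\end{theorem}
\begin{proof}
Choose $\gamma,C_0,\rho_0$ as in \eqref{decay}. Since $u_\Phi(\cdot,0)=0$, we have $\Phi(t,0)=0$ for a.e.\ $t$, so \eqref{energy} holds. Let $\rho\le\min(1,\rho_0/2)$, and set
$$
\mathcal O=\{x\in H_n:\|x\|<\rho\},\qquad v_x=v(\cdot,x+z),\qquad r(t)=2C_0\rho e^{-\gamma t}.
$$
Then $\|Mv_x\|\le r$. By {\bf A1} and \eqref{path}, inequality \eqref{incl} holds with
$$
\delta(t)=K_0\psi(r(t))\le C\rho^\vartheta e^{-\vartheta\gamma t},\qquad m=M/r .
$$
From \eqref{energy}, the bound $\|v_x(j)\|\le r(j)/M(j)$ and $W(t)=o(t)$, we get
$$
\int_j^{j+1}N_{x,y}^2\,dt\le C\sup_{j\le t\le j+1}\frac{M(t)^2}{M(j)^2}\le Ce^{\vartheta\gamma j/2}.
$$
These constants may depend on the path, but not on $\rho,x,y,z,j$. Hence
$$
\int_t^\infty\delta\,(1+N_{x,y}^2)\,ds\le C\rho^\vartheta e^{-\vartheta\gamma t/2},
$$
and for small $\rho$ condition \eqref{small} holds for every $T$.

By Lemma \ref{volume}, the set of $x\in\mathcal O$ with $\|v_x(j)\|\le j^{-2}e^{-\gamma_Lj}$ has volume at most $Cj^{-2n}$. By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many of these sets. Since $j^{-1}\log M(j)\to-\sigma^2/2$, the theorem follows.
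\end{proof}

We now construct a feedback that reaches this bound. It moves each of the first $n$ components of the state through all of the first $n$ eigendirections, leaving it equally long in each.

\begin{lemma}\label{schedule}
There is a continuous, piecewise $C^1$ family $(K(t))_{t\ge0}$ of bounded operators on $H$, depending only on $\A,\alpha,\lambda$, with the following properties.
\begin{enumerate}
\item[(i)] $\|K'(t)\|^2/\lambda+\|K(t)\|^2/\alpha\le1$ outside a discrete set of times.
\item[(ii)] $K(t)$ is a nonnegative multiple of $I$ outside a set of times of density zero.
\item[(iii)] Let $U(t,s)$ be the evolution operator of $y'+(\A+K(t))y=0$. For every real $\gamma<\gamma_L$ and every $\epsilon>0$ there is $C$ such that
$$
\|U(t,s)\|\le Ce^{-\gamma(t-s)+\epsilon s}\qquad(0\le s\le t).
$$
\end{enumerate}
For each real $\gamma<\gamma_L$ there is also a periodic family satisfying (i) for which $\|U(t,s)\|\le Ce^{-\gamma(t-s)}$.
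\end{lemma}
\begin{proof}
We concatenate phases of two kinds. Each begins and ends with $K=0$.

\emph{Damping.} Here $K(t)=k(t)I$. The function $k$ rises from $0$ to $L$ as $L\sin(\sqrt\lambda\,t/L)$, stays equal to $L$ for a time $S$, and returns symmetrically to $0$. Property (i) holds. The phase multiplies $e_i$ by a positive number not exceeding $Ce^{-S(\mu_i+L)}$, where $C$ is independent of $i$ and $S$.

\emph{Exchange of $e_i$ and $e_{i+1}$, for $i<n$} (as in \cite[Proposition 2.1]{EKZ}). By \eqref{gammaL}, $g=(\mu_{i+1}-\mu_i)/2<L$. Choose $a,b\in C_c^\infty(0,1)$ such that $0\le a\le1$, $a=1$ on an interval containing the support of $b$, and $\int_0^1b=\pi/2$. For $0\le t\le\tau$, let $K(t)$ act on the plane spanned by $e_i,e_{i+1}$ by the matrix
$$
\begin{pmatrix}g\,a(t/\tau)&\tau^{-1}b(t/\tau)\\-\tau^{-1}b(t/\tau)&-g\,a(t/\tau)\end{pmatrix},
$$
and let it vanish on the orthogonal complement. Then $\|K\|\le g+O(1/\tau)$ and $\|K'\|=O(1/\tau)$. Fix $\tau$ so large that (i) holds.

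On the interval where $a=1$, the symmetric part of $\A+K$ is scalar on the plane. The evolution across that interval is therefore a multiple of a rotation through a right angle. Before and after it, the evolution is diagonal. So the phase exchanges the lines $\mathbb Re_i$ and $\mathbb Re_{i+1}$ and preserves the other coordinate lines.

\emph{Blocks.} Let $j\ge1$ and $p=\min(j,n)$. A round consists of one damping phase followed by the exchanges $i=1,\dots,p-1$. It permutes the first $p$ coordinate lines cyclically. Block $j$ consists of $p$ rounds, so its evolution operator is diagonal. Each of the first $p$ components is damped exactly once in each of the positions $1,\dots,p$. A component of index $i>p$ stays in its position, where $\mu_i\ge\mu_p$. The norm of the evolution operator is thus at most
$$
C_p\exp\Bigl(-S\sum_{i\le p}(\mu_i+L)\Bigr).
$$
The block has length $\ell_j=pS+C_p'$, and $C_p,C'_p$ do not depend on $S$. Choose $S=S_j$ so large that the exchanges take up at most a fraction $1/j$ of the block and the norm is at most $e^{-\nu_j\ell_j}$, where
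$$
\nu_j=L+\frac1p\sum_{i\le p}\mu_i-\frac1j .
$$
Then $\nu_j\to\gamma_L$, also when $n=\infty$. Repeating one block with $\nu_j\ge\gamma$ gives the periodic family.

\emph{Concatenation.} For $j=1,2,\dots$ in turn, run block $j$ at least once, and repeat it until the total elapsed time exceeds $j\ell_{j+1}$. The length $\ell(t)$ of the block containing $t$ is then $o(t)$, and (ii) follows.

In (iii) we may decrease $\epsilon$ so that $\gamma+\epsilon<\gamma_L$. All but finitely many blocks contract at rate at least $\gamma+\epsilon$. The interval $[s,t]$ consists of complete blocks and at most two further pieces, of total length at most $\ell(s)+\ell(t)$. On these pieces the growth rate is at most $L-\mu_1$. Hence
$$
\|U(t,s)\|\le Ce^{-(\gamma+\epsilon)(t-s)+C(\ell(s)+\ell(t))}\le Ce^{-(\gamma+\epsilon)(t-s)+\epsilon t},
$$
which is (iii).
\end{proof}

Let $\Pi(x)=x/\max(1,\|x\|)$ be the projection onto the closed unit ball of $H$, and define
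\begin{equation}\label{opt}
\Phi^*(t,x)=-K(t)\Pi(x).
\end{equation}
For statements about large initial data we use one more condition.
\begin{enumerate}
\item[{\bf C})] (Dissipativity) There is $\kappa_0<\sigma^2/2$ with $\langle-\A v+F(v),v\rangle\le\kappa_0\|v\|^2$ for all $v\in V$.
\end{enumerate}

\begin{theorem}\label{lower}
The control $\Phi^*$ belongs to $\U$. For every path in $\Omega_0$ it satisfies \eqref{decay} with any rate in the interval $(0,\gamma_L+\sigma^2/2)$. Under {\bf C}, the radius $\rho_0$ can be chosen arbitrarily large, with $C_0$ depending on it.
\end{theorem}
\begin{proof}
We have $\Phi^*(\cdot,0)=0$, and $\Pi$ is nonexpansive. Differentiate $(t,\xi)\mapsto K(t)\xi$ along the segment from $(s,\Pi y)$ to $(t,\Pi x)$, on which $\|\xi\|\le1$. By (i) and the Cauchy--Schwarz inequality, the derivative has norm at most
$$
\|K'\|\,|t-s|+\|K\|\,\|x-y\|\le\bigl(\lambda|t-s|^2+\alpha\|x-y\|^2\bigr)^{1/2}.
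$$
This proves \eqref{adm}.

Let $u=u_{\Phi^*}(\cdot,x)=Mv$. Then
$$
v'+(\A+K(t))v=f,\qquad f=M^{-1}\bigl(F(u)+K(t)(u-\Pi u)\bigr).
$$
By \eqref{growth} and $\|u-\Pi u\|\le\|u\|^{1+\vartheta}$, we have $\|f\|_{V'}\le C\psi(\|u\|)\|v\|_V$. The linear energy estimate and \eqref{energy} show that $d_j=v(j+1)-U(j+1,j)v(j)$ satisfies
\begin{equation}\label{defect}
\|d_j\|\le C\|f\|_{L^2(j,j+1;V')}\le C\psi\Bigl(\sup_{[j,j+1]}\|u\|\Bigr)\|v(j)\| .
\end{equation}

We claim that, for $\kappa,R>0$ and $\gamma<\gamma_L$, there is $C_1$, independent of $x$ and $\tau$, such that
\begin{equation}\label{boot}
\|u(t)\|\le Re^{-\kappa t}\ \text{ on }[0,\tau]\quad\Longrightarrow\quad
\|v(t)\|\le C_1e^{-\gamma t}\|x\|\ \text{ on }[0,\tau].
\end{equation}
Indeed, $v(k)=U(k,0)x+\sum_{j<k}U(k,j+1)d_j$. Apply \eqref{defect} and (iii) with $\epsilon=\vartheta\kappa/2$. For integers $k\le\tau$, the numbers $a_k=e^{\gamma k}\|v(k)\|$ satisfy
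$$
a_k\le C\|x\|+C\sum_{j<k}e^{-\vartheta\kappa j/2}a_j .
$$
The discrete Gronwall lemma gives $a_k\le C\|x\|$, and \eqref{energy} covers the intermediate times. This proves \eqref{boot}.

Now let $0<\kappa<\gamma_L+\sigma^2/2$. Choose $\gamma<\gamma_L$ with $\kappa<\gamma+\sigma^2/2$, and take $R=1$. On $\Omega_0$, the number
$$
C_0=1+C_1\sup_{t\ge0}M(t)e^{(\kappa-\gamma)t}
$$
is finite. If $\|u(t)\|\le e^{-\kappa t}$ on $[0,\tau]$, then \eqref{boot} gives $\|u(t)\|\le C_0e^{-\kappa t}\|x\|$ there. For $\|x\|\le1/(2C_0)$ this improves the assumed bound by a factor of two. By continuity both bounds hold for all $t$, which is \eqref{decay} with rate $\kappa$.

Finally assume {\bf C}. By (ii), $(\Phi^*(t,\xi),\xi)\le0$ for all $\xi$ outside a set of times of density zero, and this quantity never exceeds $L\|\xi\|^2$. Thus $\|v(t)\|\le e^{\kappa_0t+o(t)}\|x\|$, uniformly in $x$. On $\Omega_0$ it follows that $\|u(t)\|\le Ce^{-\kappa t}\|x\|$ for some $\kappa>0$ and all $x$. For any $\rho_0$ we may then apply \eqref{boot} with $R=C\rho_0$, every $\tau$ and any $\gamma<\gamma_L$. Multiplying by $M(t)$ gives the last assertion.
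\end{proof}

Together, the two bounds solve problem $(\mathcal P)$.

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A3}, let $\eta,\lambda,\alpha>0$, and define $\gamma_L$ by \eqref{gammaL} with $L=\sqrt\alpha$. Then, almost surely,
$$
\max_{\Phi\in\U}\Gamma(\Phi)=\max_{\Phi\in\U_\infty}\Gamma(\Phi)=\Gamma(\Phi^*)=\Bigl(\gamma_L+\frac{\sigma^2}2\Bigr)^+ .
$$
The optimal control \eqref{opt} is deterministic and depends on neither $F$ nor $\sigma$. In particular, \eqref{spde} can be locally exponentially stabilized by an admissible control if and only if $\gamma_L+\sigma^2/2>0$. Under {\bf C}, the control $\Phi^*$ achieves the optimal rate on every bounded set of initial data.
\end{theorem}
\begin{proof}
Fix a path in $\Omega_0$. For $n<\infty$, Theorem \ref{upper} gives $\Gamma(\Phi)\le(\gamma_L+\sigma^2/2)^+$ for all $\Phi\in\U_\infty$. For $n=\infty$ this inequality is trivial. Theorem \ref{lower} gives the reverse inequality for $\Phi^*$, and the last assertion.
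\end{proof}

\begin{remark}\rm
The upper bound is proved path by path. A controller who knew the entire noise in advance could therefore do no better.
\end{remark}

\begin{remark}\label{damp}\rm
The damping $-Lx$ has rate $(L+\mu_1+\sigma^2/2)^+$. The lower bound follows as in Theorem \ref{lower}, with $K=LI$ and no truncation. For the upper bound, apply Theorem \ref{upper} to the operator $\A+L$ and the zero feedback, with a Lipschitz constant tending to zero. So, when stabilization is possible, maximal damping is optimal exactly when $\A$ has no eigenvalue in $(\mu_1,\mu_1+2L)$.
\end{remark}

\section{Examples}

For linear equations, $\gamma_L$ also governs finite-horizon costs of the type considered in \cite{CMF}. Here the control may depend on the horizon and need not be stabilizing.

\begin{example}[Linear equations]
Let $\widetilde W$ be a cylindrical Wiener process independent of $W$, let $\Sigma$ be a Hilbert--Schmidt operator with values in $H$, and consider
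$$
du=\bigl(-\A u+\Phi(t,u)\bigr)dt+\sigma u\,dW+\Sigma\,d\widetilde W,\qquad u(0)=u_0 .
$$
Suppose that $n<\infty$, that $u_0\in L^2(\Omega;H)$ is independent of $(W,\widetilde W)$, and that the conditional law of $Pu_0$ given $Qu_0$ has a density bounded by a constant $p_0$.
\begin{enumerate}
\item[(a)] If $\Sigma=0$ and $\mu_1+\sigma^2/2>0$, then
$$
\lim_{T\to\infty}\ \inf_{\Phi\in\U}\mathbb P\bigl(\|u(T)\|>e^{-\gamma T}\bigr)=
\begin{cases}0,&\gamma<\gamma_L+\sigma^2/2,\\1,&\gamma>\gamma_L+\sigma^2/2.\end{cases}
$$
\item[(b)] For any $\Sigma$, the value of the linear-quadratic problem over the larger class $\U_\infty$,
$$
\mathcal V(T)=\inf_{\Phi\in\U_\infty}\mathbb E\int_0^T\bigl(\|u\|^2+\|\Phi(t,u)\|^2\bigr)dt,
$$
satisfies $T^{-1}\log\mathcal V(T)\to(\sigma^2-2\gamma_L)^+$ as $T\to\infty$. If $\sigma^2<2\gamma_L$, then $\mathcal V(T)=O(T)$.
\end{enumerate}
\end{example}
\begin{proof}
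Let $\zeta$ solve $d\zeta=-\A\zeta\,dt+M^{-1}\Sigma\,d\widetilde W$ with $\zeta(0)=0$. Then $v=u/M-\zeta$ solves
$$
v'+\A v=M^{-1}\Phi(t,M(v+\zeta)).
$$
Fix the noises and $Qu_0$, and let $Pu_0$ range over $H_n$. Lemma \ref{volume} applies with $\delta=m=0$. Using the ball centred at $-\zeta(T)$, we find, for every $\Phi\in\U_\infty$,
\begin{equation}\label{prob}
\mathbb P\bigl(\|u(T)\|\le RM(T)\mid W,\widetilde W\bigr)\le p_0c_n\bigl(Re^{\gamma_LT+1}\bigr)^n ,
\end{equation}
where $R>0$ may depend on the noises.

For (a), take $R=e^{-\gamma T}/M(T)$. If $\gamma>\gamma_L+\sigma^2/2$, the right side of \eqref{prob}, which does not depend on $\Phi$, tends to zero a.s. Truncating it at $1$ and using dominated convergence gives the limit $1$. The limit $0$ follows from Theorem \ref{lower}, since {\bf C} holds with $\kappa_0=-\mu_1$.

For (b), choose $R$ so that the right side of \eqref{prob} equals $1/2$. Since $\mathbb EM(t)^2=e^{\sigma^2t}$, this gives
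$$
\mathbb E\|u(t)\|^2\ge C^{-1}e^{(\sigma^2-2\gamma_L)t}
$$
for all $t>0$ and all $\Phi\in\U_\infty$. Conversely, let $\gamma<\gamma_L$ and take $\Phi(t,x)=-K(t)x$, with the periodic family of Lemma \ref{schedule}. Then
$$
u(t)=M(t)U(t,0)u_0+M(t)\int_0^tU(t,s)M(s)^{-1}\Sigma\,d\widetilde W(s).
$$
It\^o's isometry, applied conditionally on $W$, yields
$$
\mathbb E\|u(t)\|^2\le Ce^{(\sigma^2-2\gamma)t}+C\int_0^te^{(\sigma^2-2\gamma)s}ds .
$$
As $\|\Phi(t,u)\|\le L\|u\|$ for this control, (b) follows by integrating the two bounds and taking $\gamma$ close to $\gamma_L$.
\end{proof}

In the remaining examples $D\subset\mathbb R^d$ is a smooth bounded domain, with Dirichlet boundary conditions. In the proofs, $w=v_1-v_2$, $\|v_i\|\le r$ and $N=(\|v_1\|_V+\|v_2\|_V)/r$.

\begin{example}[Stochastic reaction-diffusion equations]
Let $c\in\mathbb R$, and let $q>2$ satisfy $d(q-1)(q-2)\le2q$; this allows $q=4$ for $d=1$, and $q=3$ for $d\le3$. Theorem \ref{main} applies to
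$$
du=\bigl(\Delta u+cu-|u|^{q-2}u+\Phi(t,u)\bigr)dt+\sigma u\,dW
$$
with $\A=-\Delta-c$. Condition {\bf C} holds if $\mu_1+\sigma^2/2>0$. For $D=(0,\pi)$,
\begin{equation}\label{interval}
\gamma_L=L+\frac{(n+1)(2n+1)}6-c,\qquad n=\max\bigl(1,\lceil L-\tfrac12\rceil\bigr).
\end{equation}
\end{example}
\begin{proof}
Conditions {\bf A2}, {\bf A3} and the claim about {\bf C} follow from the monotonicity of $v\mapsto|v|^{q-2}v$. Put $s=d(q-2)/(2q)$, so that $s(q-1)\le1$. H\"older's inequality and the Gagliardo--Nirenberg inequality $\|v\|_{L^q}\le C\|v\|^{1-s}\|v\|_V^s$ give
\begin{align*}
\|F(v_1)-F(v_2)\|_{V'}&\le C\bigl(\|v_1\|_{L^q}+\|v_2\|_{L^q}\bigr)^{q-2}\|w\|_{L^q}\\
&\le Cr^{q-2}N^{s(q-2)}\|w\|^{1-s}\|w\|_V^s\\
&\le Cr^{q-2}\bigl(\|w\|_V+N^{s(q-2)/(1-s)}\|w\|\bigr).
\end{align*}
The last exponent is at most $1$, so {\bf A1} holds with $\vartheta=q-2$. On $(0,\pi)$ we have $\mu_k=k^2-c$ and $\mu_{k+1}-\mu_k=2k+1$, which gives \eqref{interval}.
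\end{proof}

\begin{remark}\rm
On $(0,\pi)$ with $c=\sigma=0$ and $L=10$, the optimal rate is $48.5$, against $11$ for maximal damping. For fixed $\sigma$ and $c\to\infty$, the infimum of the Lipschitz constants that permit local exponential stabilization is $\sqrt{3c}+O(1)$. Maximal damping requires $L>c-1-\sigma^2/2$.

In higher dimensions the answer can depend on arithmetic. For the Neumann Laplacian on $(0,\pi)^3$, the eigenvalues are the nonnegative integers not of the form $4^a(8b+7)$. The largest gap is $3$, attained between $110$ and $113$. So $\gamma_L$ is finite exactly when $L\le3/2$.
\end{remark}

\begin{example}[Stochastic nonlocal equation]
Let $a:\mathbb R\to\mathbb R$ be Lipschitz with $a\ge p>0$, and put $a_0=a(0)$. Theorem \ref{main} applies to
$$
du=\Bigl(a\Bigl(\int_Du\,dx\Bigr)\Delta u+\Phi(t,u)\Bigr)dt+\sigma u\,dW
$$
with $\A=-a_0\Delta$, and {\bf C} holds. For $D=(0,\pi)$ the optimal rate is
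$$
L+\frac{\sigma^2}2+a_0\frac{(n+1)(2n+1)}6,\qquad n=\max\bigl(1,\lceil L/a_0-\tfrac12\rceil\bigr).
$$
\end{example}
\begin{proof}
Here $F(v)=(a(\int_Dv)-a_0)\Delta v$. With $a_i=a(\int_Dv_i)$ for $i=1,2$,
$$
F(v_1)-F(v_2)=(a_1-a_0)\Delta w+(a_1-a_2)\Delta v_2 .
$$
Since $|a_1-a_0|\le Cr$ and $|a_1-a_2|\le C\|w\|$, condition {\bf A1} holds with $\vartheta=1$. Pairing with $w$ gives
$$
\langle F(v_1)-F(v_2),w\rangle\le\Bigl(1-\frac p{a_0}\Bigr)\|w\|_V^2+C\|w\|^2+C\|v_2\|_V\|w\|\|w\|_V .
$$
This yields {\bf A2} by Young's inequality, and {\bf A3} by taking $v_2=0$. Condition {\bf C} follows from $\langle-\A v+F(v),v\rangle\le-p\|\nabla v\|^2$ and Poincar\'e's inequality. On $(0,\pi)$ we have $\mu_k=a_0k^2$.
\end{proof}

\begin{remark}\rm
As $a_0\to0$ with $\alpha$ and $\sigma$ fixed, this rate is asymptotic to $\alpha/(3a_0)$. Weak diffusion narrows the spectral gaps, and the feedback can then carry the state to more strongly damped modes.
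\end{remark}

\begin{example}[Stochastic semilinear and Navier--Stokes equations]
Theorem \ref{main} applies, and {\bf C} holds, in each of the following cases.
\begin{enumerate}
\item[(a)] $d\le2$, $\A=-\Delta$ and $F(v)=\sum_if_i(v)D_iv$, where the $f_i$ are bounded Lipschitz functions with $f_i(0)=0$.
\item[(b)] $d=2$, $H$ and $V$ are the usual spaces of divergence-free fields, $\A$ is a positive multiple of the Stokes operator, and $F(v)=-(v\cdot\nabla)v\in V'$.
\end{enumerate}
\end{example}
\begin{proof}
In both cases $F(v)=\operatorname{div}g(v)$ with $|g(\xi)-g(\xi')|\le C(|\xi|+|\xi'|)|\xi-\xi'|$. Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|v\|_V$ gives
$$
\|F(v_1)-F(v_2)\|_{V'}\le C\bigl(\|v_1\|_{L^4}+\|v_2\|_{L^4}\bigr)\|w\|_{L^4}\le Cr\bigl(N\|w\|\|w\|_V\bigr)^{1/2}.
$$
Hence {\bf A1} holds with $\vartheta=1$. The identity $\langle F(v),v\rangle=0$ and $\mu_1>0$ give {\bf A3} and {\bf C}. Finally,
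$$
\langle F(v_1)-F(v_2),w\rangle\le C(1+\|v_2\|_V)\|w\|\|w\|_V .
$$
In (a) this holds because $g$ is globally Lipschitz. In (b) the left side equals $-\int_D(w\cdot\nabla)v_2\cdot w\,dx$, and Ladyzhenskaya's inequality applies again. Young's inequality now gives {\bf A2}.
\end{proof}

\end{document}
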